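# Exact Input-to-State Stability Equivalences in Contraction Theory for Locally Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawano and Bullo recently gave a necessary condition and a sufficient condition for an exponential incremental input-to-state stability (ISS) type bound on continuously differentiable systems. The two conditions differ by the overshoot factor. We give one infinitesimal condition that is necessary and sufficient for the same rate, overshoot and input gain. The vector field need only be continuous, and locally Lipschitz in the state and input. The condition does not involve the flow: it asks for a measurable family of norms satisfying a differential inequality in the weak sense. For continuously differentiable systems, the family can be chosen smooth on any bounded input set, with arbitrarily small losses in the constants. Examples show that neither differentiability nor the input bound can be dropped from this statement. For control-affine systems with unrestricted inputs and a time-independent input matrix, the ISS-type bound forces the input vector fields to commute and the input matrix to have constant kernel. We also close the gap for continuously differentiable discrete-time systems.

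**Keywords:** Contraction Theory; Incremental Stability; Input-to-State Stability; Converse Theorems.

## 1 Introduction

Contraction theory [2, 3] estimates the distance between trajectories from a differential inequality for infinitesimal displacements. When the trajectories are driven by different inputs, the resulting estimate is a form of *incremental input-to-state stability* (ISS). It contains three constants: an exponential rate, an overshoot and an input gain. The converse problem asks whether every such estimate comes from a differential inequality with the same three constants.

Angeli [4, 5] characterized incremental ISS by Lyapunov functions of pairs of states. Infinitesimal converse theorems for twice differentiable systems without inputs appear in [6, 7], and the case of overshoot one is treated in [8, 9]. The closest work is that of Kawano and Bullo [1], who consider continuously differentiable systems with overshoot $k\ge1$ and input gain $k\ell$. Their contraction condition is sufficient when combined with $\|D_uf\|\le\ell$, whereas it is necessary when combined with $\|D_uf\|\le k\ell$.

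This paper makes four contributions. First, we give a necessary and sufficient infinitesimal condition with no loss in any constant, and we weaken continuous differentiability to local Lipschitz continuity (Theorem 4). Second, under the assumption of [1], we characterize the same property by smooth Finsler metrics on bounded input sets (Theorem 5). Third, we show that the gap in [1] cannot be closed by any bound on $\|D_uf\|$, and that discontinuous metrics are unavoidable in general (Proposition 7). Fourth, we show that a control-affine system with a time-independent input matrix can satisfy the estimate for all inputs only if its input vector fields commute (Theorem 8). Section 2.4 relates these results to earlier work, and Section 4 treats discrete time.

*Notation:* We fix a state norm $\|\cdot\|$ on $\mathbb R^n$ and an input norm $\|\cdot\|_{\mathcal U}$ on $\mathbb R^m$. Matrices carry the induced norms, and $|\cdot|_2$ is the Euclidean norm. Partial derivatives are written $D_x$, $D_u$, and so on. The upper right Dini derivative is $D^+$. The abbreviation a.e. refers to Lebesgue measure. Inputs are continuous unless stated otherwise.

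## 2 Input-to-State Stability Equivalences

### 2.1 Variational Systems

We study the system
$$\dot x=f(t,x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
and write $\phi(t,t_0,x_0,u)$ for its maximal solution with $x(t_0)=x_0$.

**Assumption 1 (Local Lipschitz Continuity).** The map $f$ is continuous, and it is Lipschitz in $(x,u)$ on each compact subset of $\mathbb R\times\mathbb R^n\times\mathbb R^m$. ◁

Call a vector field $a(t,z)$ on $\mathbb R^N$ *admissible* if it is continuous and is Lipschitz in $z$ on compact subsets of $\mathbb R\times\mathbb R^N$. Let $\psi(t,s,y)$ be its local flow. For a differentiable function $P(t,z,\zeta)$, set
$$\mathcal L_aP:=D_tP+D_zP\,a+D_\zeta P\,(D_za)\zeta . \tag{2}$$
Here $D_za$ exists a.e. and is locally bounded. For locally bounded Borel functions $P$ and $q$, we say that $\mathcal L_aP\le q$ holds *weakly* if
$$\int\big[P\,(\mathcal L_a\chi+2\chi\operatorname{div}a)+q\chi\big]\,dt\,dz\,d\zeta\ge0 \tag{3}$$
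for every smooth, compactly supported $\chi\ge0$. For locally Lipschitz $P$, integration by parts shows that this means $\mathcal L_aP\le q$ a.e. When $a=f(\cdot,\cdot,u)$ with $u\in\mathbb R^m$, we write $\mathcal L_u$.

**Lemma 2 (Transport Along Variational Solutions).** Let $a$ be admissible.

(a) Fix $s$. Almost every $y$ is *regular*, meaning that $a(t,\cdot)$ is differentiable at $\psi(t,s,y)$ for a.e. $t$. For regular $y$, the matrix $M(t,y):=D_y\psi(t,s,y)$ exists on the whole interval of existence and solves $\dot M=D_za(t,\psi(t,s,y))M$, $M(s,y)=I$.

(b) A locally bounded Borel function $P$ satisfies $\mathcal L_aP\le0$ weakly if and only if, for each $s$ and a.e. $(y,\eta)$, the function
$$t\mapsto\hat P(t,y,\eta):=P(t,\psi(t,s,y),M(t,y)\eta)$$
is nonincreasing outside a null set of times.

*Proof.* See Section 5.1. □

**Lemma 3 (Global Existence).** Let $a$ be admissible and let $L$ be continuous. Suppose that, for all $t\ge s$, we have $\|D_y\psi(t,s,y)\|\le L(t,s)$ for a.e. $y$ in the domain of $\psi(t,s,\cdot)$. Then all solutions exist for all forward times.

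*Proof.* See Section 5.2. □

Given inputs $u$ and $w$, put $F(t,x,\theta):=f(t,x,u(t)+\theta w(t))$. The variational system along $x(t)=\phi(t,t_0,x_0,u+\theta w)$ is
$$\dot\xi=D_xF(t,x(t),\theta)\,\xi+D_\theta F(t,x(t),\theta),\qquad \xi(t_0)=\xi_0 . \tag{4}$$
Lemma 2(a), applied to $a=(F,0)$, shows that (4) is well defined for a.e. $(x_0,\theta)$. If $f$ is continuously differentiable in $(x,u)$, then (4) is the usual system $\dot\xi=D_xf\,\xi+D_uf\,w$.

### 2.2 Main Results

We denote the input gain by $\gamma$. In the notation of [1], $\gamma=k\ell$.

**Theorem 4 (Exact ISS-Type Equivalences).** Let Assumption 1 hold, and let $b\in\mathbb R$, $k\ge1$ and $\gamma\ge0$. The following properties are equivalent.

**(i)** (Weak Infinitesimal Contraction Condition) There is a Borel function $V(t,x,\xi)$, which is a norm in $\xi$ for each $(t,x)$, such that for all $u,v\in\mathbb R^m$,
$$\|\xi\|\le V(t,x,\xi)\le k\|\xi\|\quad\text{everywhere}, \tag{5a}$$
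$$\mathcal L_uV\le bV\quad\text{weakly}, \tag{5b}$$
$$V\big(t,x,f(t,x,v)-f(t,x,u)\big)\le\gamma\|v-u\|_{\mathcal U}\quad\text{everywhere}. \tag{5c}$$

**(ii)** (Incremental Lyapunov Condition) There is a lower semicontinuous function $W(t,x,y)$, which is a distance on $\mathbb R^n$ for each $t$, such that for all $t,x,y$ and $u,v\in\mathbb R^m$,
$$\|x-y\|\le W(t,x,y)\le k\|x-y\|, \tag{6a}$$
$$\limsup_{h\to0^+}\frac{W(t+h,x+hf(t,x,u),y+hf(t,y,v))-W(t,x,y)}{h}\le bW(t,x,y)+\gamma\|v-u\|_{\mathcal U}. \tag{6b}$$

**(iii)** (Variational ISS-Type Bound) For each $t_0$, all inputs $u,w$, and a.e. $(x_0,\theta)$, every solution of (4) satisfies
$$\|\xi(t)\|\le ke^{b(t-t_0)}\|\xi_0\|+\gamma\int_{t_0}^te^{b(t-\tau)}\|w(\tau)\|_{\mathcal U}\,d\tau \tag{7}$$
for all $t\ge t_0$ at which $x(t)$ exists.

**(iv)** (Incremental ISS-Type Bound) Solutions of (1) exist for all forward times, and
$$\|\phi(t,t_0,y_0,v)-\phi(t,t_0,x_0,u)\|\le ke^{b(t-t_0)}\|y_0-x_0\|+\gamma\int_{t_0}^te^{b(t-\tau)}\|v(\tau)-u(\tau)\|_{\mathcal U}\,d\tau \tag{8}$$
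for all $t\ge t_0$, all $x_0,y_0$, and all inputs $u,v$.

If $f$ is independent of $t$, then $V$ and $W$ can be chosen independent of $t$.

*Proof.* See Section 5.3. □

Under the assumption of [1], the weak inequality can be replaced by pointwise ones.

**Theorem 5 (Pointwise and Smooth Conditions).** Suppose that $f$, $D_xf$ and $D_uf$ are continuous. Then items (i)–(iv) are also equivalent to each of the following.

**(v)** (Semicontinuous Condition) There is a lower semicontinuous function $V$ satisfying (5a) such that, for all $t,x,\xi$, all inputs $u$ and all $w\in\mathbb R^m$,
$$\limsup_{h\to0^+}\frac{V\big(t+h,\phi(t+h,t,x,u),D_x\phi(t+h,t,x,u)\xi\big)-V(t,x,\xi)}{h}\le bV(t,x,\xi), \tag{9a}$$
$$V\big(t,x,D_uf(t,x,u(t))w\big)\le\gamma\|w\|_{\mathcal U}. \tag{9b}$$

**(vi)** (Smooth Condition) For all $\varepsilon,R>0$ there is a function $V$, which is a norm in $\xi$ and is $C^\infty$ on $\{\xi\ne0\}$, such that for all $t$, $x$, $w$, $\xi\ne0$ and $\|u\|_{\mathcal U}\le R$,
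$$\begin{aligned}&\|\xi\|\le V(t,x,\xi)\le(1+\varepsilon)k\|\xi\|,\qquad \mathcal L_uV\le(b+\varepsilon)V,\\ &V\big(t,x,D_uf(t,x,u)w\big)\le(1+\varepsilon)\gamma\|w\|_{\mathcal U}.\end{aligned} \tag{10}$$

*Proof.* See Section 5.4. □

**Remark 6 (Special Cases).** The contraction condition of [1] consists of (5a) and (9a). Let $\gamma=k\ell$. By (5a),
$$\sup\|D_uf\|\le\ell\ \Longrightarrow\ \text{(9b)}\ \Longrightarrow\ \sup\|D_uf\|\le k\ell .$$
Thus both one-sided implications of [1] follow from (iv) ⇔ (v). Under the hypothesis of Theorem 5, continuity extends (7) to every $(x_0,\theta)$, so (iii) is the variational property of [1]. For $k=1$ we must have $V=\|\xi\|$, and (5b) says that the logarithmic norm of $D_xf$ is at most $b$ a.e. ◁

### 2.3 Sharpness

A *continuous certificate of rate $c$* is a continuous function $V$ such that $\|\xi\|\le V\le K\|\xi\|$ for some finite $K$, and $\mathcal L_uV\le cV$ weakly for all $u\in\mathbb R^m$. It need not be a norm or satisfy any gain condition.

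**Proposition 7 (Three Obstructions).**

(a) For every $b\in\mathbb R$ and $k>1$, there are two linear systems with the same $D_xf$ and with $\|D_uf\|=1$ whose least gains in (8) are $\gamma=1$ and $\gamma=k$.

(b) There is a scalar, time-invariant, globally Lipschitz system without inputs that satisfies (8) with $b<0$ and has no continuous certificate of rate $c\le0$.

(c) There is a planar $C^\infty$ system $\dot x=f_0(x)+Bu$ that satisfies (8) with $b<0$ and has no continuous certificate of any rate.

*Proof.* See Section 5.5. □

Part (a), with $\ell=1/k$, shows that neither one-sided implication of [1] can be reversed. Part (b) shows that item (i) must allow discontinuous $V$. Part (c) shows that $R=\infty$ is impossible in item (vi), whatever loss in the constants is accepted.

### 2.4 Comparative Analyses

*Characterizations (Theorems 4 and 5):*

- Kawano and Bullo [1] prove (iii) ⇔ (iv) for continuously differentiable systems, together with the one-sided implications in Remark 6. Their two Lyapunov conditions are stated through the flow and contain no input gain. The suprema (13) and (15) below are the ones they use, here taken over piecewise continuous inputs.
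- For $k=1$, contraction of continuous vector fields is characterized in [8, Theorem 31]. The a.e. logarithmic norm test for locally Lipschitz fields is in [9]. The norm is fixed in both.
- The converse theorems [6, Proposition 4] and [7, Theorem 3] concern systems without inputs. They assume a $C^2$, globally Lipschitz vector field and do not preserve the constants.
- Measuring $D_uf$ in a Riemannian contraction metric is a known sufficient condition for incremental ISS [10]; see [11] for control-affine systems. Here the corresponding inequality is shown to be necessary, with the exact gain, once general norms are allowed.
- Koo, Lee and Shim [12] characterize contraction of differentiable stochastic systems in a *given* convex $C^2$ Finsler structure. We characterize the existence of a structure from a trajectory estimate.

To our knowledge, no exact infinitesimal characterization of (8) with $k>1$ was available, even for smooth systems.

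*Techniques:* Transport equations for the pair formed by a state and its variation were studied by Le Bris and Lions [13]. Lemma 2 is an elementary version for inequalities. We pass from distances to norms by Kirchheim's theorem [14]. The mollification and patching in Section 5.4 follow the usual scheme for converse Lyapunov theorems [15], arranged to preserve the norm property.

## 3 Application to Control-Affine Systems

Consider
$$\dot x=f_0(t,x)+G(x)u,\qquad u\in\mathbb R^m. \tag{11}$$
In the differentiable case, [1] shows that (8) forces $G$ to be bounded. The estimate in fact restricts $G$ much more. Let $\mathcal N:=\{w\in\mathbb R^m:G(x)w=0\text{ for all }x\}$.

**Theorem 8 (Commutation of Input Vector Fields).** Suppose that (11) satisfies Assumption 1 and the equivalent properties of Theorem 4 for some $b\in\mathbb R$, $k\ge1$ and $\gamma\ge0$. Then each vector field $G(\cdot)w$ is complete, and the time-one maps $\Theta_w$ satisfy
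$$\Theta_{w+w'}=\Theta_w\circ\Theta_{w'}\qquad\text{for all }w,w'\in\mathbb R^m .$$
The induced action of $\mathbb R^m/\mathcal N$ on $\mathbb R^n$ is free and proper. In particular, the flows of the columns of $G$ commute, and $\ker G(x)=\mathcal N$ for every $x$.

*Proof.* See Section 5.6. □

For example, the unicycle input fields $(\cos x_3,\sin x_3,0)$ and $(0,0,1)$ are bounded but do not commute. The planar field $(-x_2,x_1)/(1+|x|_2^2)^{1/2}$ is bounded but vanishes at one point. In neither case can any drift $f_0$ produce (8), even with $b>0$.

Unrestricted inputs are essential here. The system $\dot x=-x+u\tanh x$ has $G(0)=0$, yet it satisfies (8) with $(b,k,\gamma)=(-\frac12,1,1)$ for inputs bounded by $\frac12$.

## 4 Discrete-Time Case

Consider $x(t+1)=f(t,x(t),u(t))$ for $t\in\mathbb Z$. Its variational system is $\xi(t+1)=D_xf\,\xi(t)+D_uf\,w(t)$, with the Jacobians evaluated at $(t,x(t),u(t))$.

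**Theorem 9 (Exact Equivalences in Discrete Time).** Let each $f(t,\cdot,\cdot)$ be continuously differentiable, and let $b>0$, $k\ge1$ and $\gamma\ge0$. The following properties are equivalent, with each inequality required for all values of its arguments.

**(i)** There is a function $V$, lower semicontinuous in $(x,\xi)$ and a norm in $\xi$, satisfying (5a) and
$$V\big(t+1,f(t,x,u),D_xf(t,x,u)\xi+D_uf(t,x,u)w\big)\le bV(t,x,\xi)+\gamma\|w\|_{\mathcal U}.$$

**(ii)** There are distances $W(t,\cdot,\cdot)$ satisfying (6a) and
$$W\big(t+1,f(t,x,u),f(t,y,v)\big)\le bW(t,x,y)+\gamma\|v-u\|_{\mathcal U}.$$

**(iii)** For $t\ge t_0$,
$$\|\xi(t)\|\le kb^{t-t_0}\|\xi(t_0)\|+\gamma\sum_{\tau=t_0}^{t-1}b^{t-\tau-1}\|w(\tau)\|_{\mathcal U}.$$

**(iv)** For $t\ge t_0$,
$$\|\phi(t,t_0,y_0,v)-\phi(t,t_0,x_0,u)\|\le kb^{t-t_0}\|y_0-x_0\|+\gamma\sum_{\tau=t_0}^{t-1}b^{t-\tau-1}\|v(\tau)-u(\tau)\|_{\mathcal U}.$$

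*Proof.* See Section 5.7. □

The equivalence (iii) ⇔ (iv) is from [1, Section 4]. Items (i) and (ii) remove the factor $k$ between the necessary and the sufficient conditions given there.

## 5 Proofs

### 5.1 Proof of Lemma 2

Fix $s$, and let $\Omega$ be the open set of $(t,y)$ for which $\psi(t,s,y)$ exists. The map $\Psi(t,y):=(t,\psi(t,s,y))$ is a locally bi-Lipschitz homeomorphism from $\Omega$ onto an open set containing $\{s\}\times\mathbb R^N$. Hence $\Psi$ and its inverse preserve null sets.

**Part (a).** By the theorems of Rademacher and Fubini, a.e. $y$ is regular. For such $y$, put $\Delta(t):=\psi(t,s,y+\eta)-\psi(t,s,y)$. On a compact time interval, $\Delta=O(|\eta|_2)$ and
$$\dot\Delta=D_za(t,\psi(t,s,y))\Delta+r_\eta(t).$$
The quotient $r_\eta(t)/|\eta|_2$ is bounded, and it tends to zero for a.e. $t$ as $\eta\to0$. Dominated convergence and Grönwall's inequality give $\Delta=M\eta+o(|\eta|_2)$.

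**Part (b).** Put $A:=D_za\circ\Psi$. On a Borel null set of $y$ containing the nonregular points, reset $A=0$ and $M=I$. Let $J:=\det M$, so that $\dot J=J\operatorname{tr}A$. Locally on $\Omega$, the matrices $M^{\pm1}$ are bounded and are Lipschitz in $t$ uniformly in $y$.

Let $\mathcal T$ be the class of nonnegative bounded Borel functions $\tilde\chi(t,y,\zeta)$ that have compact support in $\Omega\times\mathbb R^N$ and are Lipschitz in $(t,\zeta)$ uniformly in $y$. The formula
$$\hat\chi(t,y,\eta):=J^2\,\tilde\chi(t,y,M\eta)$$
defines a bijection of $\mathcal T$. The substitution $\zeta=M\eta$ gives
$$\int P(\Psi(t,y),\zeta)\big(D_t\tilde\chi+D_\zeta\tilde\chi\,A\zeta+2\tilde\chi\operatorname{tr}A\big)J\,dt\,dy\,d\zeta=\int\hat P\,D_t\hat\chi\,dt\,dy\,d\eta . \tag{12}$$

Neither side contains a derivative in $y$. The mollifications of a member of $\mathcal T$ converge boundedly a.e., together with the derivatives that do occur. Therefore each side of (12) is nonnegative on all of $\mathcal T$ as soon as it is nonnegative for its own smooth test functions.

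Likewise, (3) extends to compactly supported Lipschitz $\chi\ge0$. Those supported in $\Psi(\Omega)\times\mathbb R^N$ correspond to the Lipschitz members of $\mathcal T$ through $\tilde\chi(t,y,\zeta)=\chi(\Psi(t,y),\zeta)$. The substitution $z=\psi(t,s,y)$ identifies the integral in (3), with $q=0$, with the left side of (12).

Hence $\mathcal L_aP\le0$ weakly on $\Psi(\Omega)\times\mathbb R^N$ if and only if $D_t\hat P\le0$ in distributions. By Fubini's theorem, applied to a countable dense family of test functions of $t$, the latter is the stated monotonicity. Finally, the sets $\Psi(\Omega)$ cover $\mathbb R\times\mathbb R^N$ as $s$ varies, and the weak inequality is local by a partition of unity. □

### 5.2 Proof of Lemma 3

Suppose that a solution has finite escape time $T$. Choose $s<T<t$ so close to $T$ that this solution is defined at $s$ and $\psi(\cdot,s,0)$ exists on $[s,t]$. Let $O\ni0$ be the open set of states at time $s$ whose solutions exist on $[s,t]$. For $\tau\in[s,t]$, the map $\psi(\tau,s,\cdot)$ is locally Lipschitz on $O$ with constant $\bar L:=\max_{\tau\in[s,t]}L(\tau,s)$.

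Fix $y$, and suppose that $\lambda y\in O$ for $0\le\lambda<\lambda^*$. For these $\lambda$,
$$\|\psi(\tau,s,\lambda y)-\psi(\tau,s,0)\|\le\bar L\lambda^*\|y\|,\qquad\tau\in[s,t].$$
By continuous dependence, the solution from $\lambda^*y$ obeys the same bound while it exists in $[s,t]$. It therefore cannot escape, so $\lambda^*y\in O$. Since $O$ is open, it contains every ray from the origin. Thus $O=\mathbb R^N$, a contradiction. □

### 5.3 Proof of Theorem 4

We use two known facts.

- *Dini lemma* [1, Section 5.3]. A real-valued lower semicontinuous function $g$ on an interval with $D^+g\le0$ everywhere is nonincreasing.
- *Kirchheim's theorem* [14]. If $g$ is a Lipschitz map from $\mathbb R^n$ to a metric space $(Y,d)$, then for a.e. $x$ the limit $\lim_{h\to0^+}d(g(x+h\xi),g(x))/h$ exists for all $\xi$ and is a seminorm in $\xi$.

**(i) ⇒ (iii).**

*Step 1: Time-varying inputs.* Let $u$ be an input. Take a smooth, locally finite partition of unity $\{\kappa_i\}$ on $\mathbb R$ whose supports have diameter at most $1/j$. Choose $t_i\in\operatorname{supp}\kappa_i$ and set
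$$f_j(t,x):=\sum_i\kappa_i(t)f(t,x,u(t_i)).$$
Test (5b) for the value $u(t_i)$ with $\kappa_i\chi$, and sum over $i$. Since $\sum_i\dot\kappa_i=0$, we obtain $\mathcal L_{f_j}V\le bV$ weakly.

As $j\to\infty$, the fields $f_j$ converge locally uniformly to $f(t,x,u(t))$, and their Lipschitz constants are locally bounded. Their Jacobians therefore converge weak-* in $L^\infty$ on compact sets. The integral (3) is affine in the field and its Jacobian, with bounded, compactly supported coefficients. So (5b) holds for the field $f(t,x,u(t))$.

*Step 2: The input term.* Let $a=(F,0)$, with $F$ as in (4). Write $z=(x,\theta)$ and $\zeta=(\xi,\sigma)$, and define
$$P(t,z,\zeta):=e^{-bt}V(t,x,\xi)-\gamma|\sigma|\int_0^te^{-b\tau}\|w(\tau)\|_{\mathcal U}\,d\tau .$$
The operator $\mathcal L_a$ is the sum of $\mathcal L_{F(\cdot,\cdot,\theta)}$ and the $\xi$-derivative in the direction $\sigma D_\theta F$. By Step 1, applied for each fixed $(\theta,\sigma)$, the first part of $\mathcal L_aP$ is weakly at most $-\gamma|\sigma|e^{-bt}\|w(t)\|_{\mathcal U}$. Since $V$ is a norm in $\xi$, the second part is a function bounded a.e. by
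$$e^{-bt}|\sigma|\,V(t,x,D_\theta F)\le\gamma|\sigma|e^{-bt}\|w(t)\|_{\mathcal U}.$$
The last inequality follows by applying (5c) to difference quotients in $\theta$. Hence $\mathcal L_aP\le0$ weakly.

Apply Lemma 2(b) with $s=t_0$, and write $M\eta=(\xi(t),\sigma)$. By (5a), for a.e. $(x_0,\theta,\eta)$ and all $t_1<t_2$ outside a null set,
$$e^{-bt_2}\|\xi(t_2)\|\le ke^{-bt_1}\|\xi(t_1)\|+\gamma|\sigma|\int_{t_1}^{t_2}e^{-b\tau}\|w(\tau)\|_{\mathcal U}\,d\tau .$$
Both sides are continuous in $(t_1,t_2,\eta)$. So, for a.e. $(x_0,\theta)$, the inequality holds for all $t_1\le t_2$ and all $\eta$. Taking $t_1=t_0$ and $\sigma=1$ gives (7).

**(iii) ⇒ (iv).** Let $w=v-u$ and $\Phi_t(x_0,\theta):=\phi(t,t_0,x_0,u+\theta w)$. By Lemma 2(a), the solution of (4) is $D\Phi_t(x_0,\theta)(\xi_0,1)$ for a.e. $(x_0,\theta)$. The vectors $(\xi_0,1)$ span $\mathbb R^{n+1}$. Hence (7) bounds $D\Phi_t$ a.e. by a continuous function of $(t,t_0)$, and Lemma 3, applied to $(F,0)$, gives global existence.

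Thus $\Phi_t$ is locally Lipschitz on all of $\mathbb R^{n+1}$. Integrate (7), with $\xi_0=y_0-x_0$, along almost every translate of the segment from $(x_0,0)$ to $(y_0,1)$. Continuity of $\Phi_t$ then gives (8).

**(iv) ⇒ (ii).** First, (iv) extends to piecewise continuous inputs. Approximate such an input in $L^1$, on a compact interval, by uniformly bounded continuous inputs. By (8), the corresponding solutions are uniformly Cauchy. Their limit solves the integral equation for the limiting input, and (8) passes to the limit.

With $u$ ranging over piecewise continuous inputs on $\mathbb R$, define
$$W(t,x,y):=\sup_{h\ge0,\;u}e^{-bh}\|\phi(t+h,t,x,u)-\phi(t+h,t,y,u)\| . \tag{13}$$
Taking $h=0$ and using (8) gives (6a). Each function under the supremum is continuous and is a pseudodistance in $(x,y)$. So $W$ is lower semicontinuous and is a distance for each $t$.

Let $s\le t$. Concatenating inputs at time $t$ gives
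$$W(t,\phi(t,s,x,u),\phi(t,s,y,u))\le e^{b(t-s)}W(s,x,y).$$
Next, apply (8) on $[s,t+h]$ to two solutions starting from $y$. Let their inputs equal $u$ and $v$ before $t$, and let both equal an arbitrary $\tilde u$ afterwards. Multiplying by $e^{-bh}$ and taking the supremum over $(h,\tilde u)$ gives
$$W(t,\phi(t,s,y,u),\phi(t,s,y,v))\le\gamma\int_s^te^{b(t-\tau)}\|v(\tau)-u(\tau)\|_{\mathcal U}\,d\tau .$$
By the triangle inequality,
$$W(t,\phi(t,s,x,u),\phi(t,s,y,v))\le e^{b(t-s)}W(s,x,y)+\gamma\int_s^te^{b(t-\tau)}\|v(\tau)-u(\tau)\|_{\mathcal U}\,d\tau . \tag{14}$$
A distance satisfying (6a) is $k$-Lipschitz in each argument. Also, $\phi(t+h,t,x,u)=x+hf(t,x,u)+o(h)$ for constant $u$. Hence (14) implies (6b).

**(ii) ⇒ (i).** Let $x(t)$ and $y(t)$ be solutions with constant inputs $u$ and $v$. The function
$$g(t):=e^{-bt}W(t,x(t),y(t))-\gamma\|v-u\|_{\mathcal U}\int_0^te^{-b\tau}\,d\tau$$
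is lower semicontinuous. By (6b) and the Lipschitz property just noted, $D^+g\le0$. The Dini lemma gives (14) for constant inputs, wherever the solutions exist. Define
$$V_0(t,x,\xi):=\limsup_{h\to0^+}\frac{W(t,x,x+h\xi)}{h}.$$
This function is Borel, because rational $h$ suffice. It satisfies (5a), and it is positively homogeneous and $k$-Lipschitz in $\xi$. Replacing $x+h\xi$ by $x+h\xi+o(h)$ does not change its value.

To prove (5b), fix $s$ and a constant $u$, and let $y$ be regular. By Lemma 2(a),
$$e^{-bt}V_0(t,\phi(t,s,y,u),M(t,y)\eta)=\limsup_{h\to0^+}\frac{e^{-bt}W(t,\phi(t,s,y,u),\phi(t,s,y+h\eta,u))}{h}.$$
The right side is nonincreasing in $t$ by (14). Lemma 2(b), applied to $e^{-bt}V_0$, gives (5b).

To prove (5c), fix $t,x,u,v$ and put $z_h:=\phi(t-h,t,x,u)$, which exists for small $h>0$. Then
$$\phi(t,t-h,z_h,v)=x+h\big(f(t,x,v)-f(t,x,u)\big)+o(h).$$
Applying (14) with both initial states equal to $z_h$ gives
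$$W(t,x,\phi(t,t-h,z_h,v))\le\gamma\|v-u\|_{\mathcal U}\,(h+o(h)).$$
Dividing by $h$ shows that $V_0$ satisfies (5c) everywhere.

It remains to obtain norms. Let $Z$ be the set of $(t,x)$ at which $V_0(t,x,\cdot)$ is not a norm. It is Borel, since symmetry and subadditivity can be tested on rational vectors. Kirchheim's theorem, applied to the identity map into $(\mathbb R^n,W(t,\cdot,\cdot))$, shows that every time slice of $Z$ is null. Hence $Z$ is null.

Set $V:=V_0$ off $Z$ and $V:=\|\xi\|$ on $Z$. Conditions (5a) and (5b) are unaffected, and (5c) persists because $V\le V_0$.

If $f$ is independent of $t$, so are (13) and the resulting $V$. □

### 5.4 Proof of Theorem 5

**(iv) ⇒ (v).** With $u$ piecewise continuous, define
$$V_*(t,x,\xi):=\sup_{h\ge0,\;u}e^{-bh}\|D_x\phi(t+h,t,x,u)\xi\| . \tag{15}$$
Let $V_0$ be built from the distance (13). Taking difference quotients in (13), for each fixed $(h,u)$, shows that $\|\xi\|\le V_*\le V_0$. Hence $V_*$ satisfies (5a) and (5c). It is lower semicontinuous and is a norm in $\xi$, so differentiating (5c) in $v$ gives (9b). Concatenation of inputs shows that $e^{-bt}V_*$ is nonincreasing along unforced variational solutions. This gives (9a).

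**(v) ⇒ (iii) and (vi) ⇒ (iii).** Under (v), the Dini lemma gives
$$\|D_x\phi(t,\tau,x,u)\xi\|\le e^{b(t-\tau)}V(\tau,x,\xi),\qquad t\ge\tau .$$
Absorb $\theta w$ into $u$, and insert this bound in the variation of constants formula
$$\xi(t)=D_x\phi(t,t_0,x_0,u)\xi_0+\int_{t_0}^tD_x\phi(t,\tau,x(\tau),u)\,D_uf(\tau,x(\tau),u(\tau))\,w(\tau)\,d\tau .$$
Then (5a) and (9b) give (7).

Under (vi), choose $R$ to bound $u$ on $[t_0,t]$. Nonzero unforced variational solutions never vanish, so the same argument gives (7) with the constants in (10). Let $\varepsilon\to0$.

**(iv) ⇒ (vi).** Fix $R>0$ and $\delta\in(0,1)$.

*Step 1: A locally Lipschitz family of norms.* Choose a smooth matrix function $A(t,x,u)$ with $\|A-D_xf\|\le\delta$ everywhere. Let $\Xi(t,s,x,u)$ be the transition matrix of $\dot\xi=A(t,\phi(t,s,x,u),u(t))\xi$. By variation of constants, the function $g(h):=e^{-bh}\|\Xi(t+h,t,x,u)\xi\|$ satisfies
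$$g(h)\le V_*(t,x,\xi)+k\delta\int_0^hg(\tau)\,d\tau .$$
Thus $g(h)\le e^{k\delta h}V_*(t,x,\xi)$. Put $c:=b+(k+1)\delta$ and
$$V_1(t,x,\xi):=\sup_{h\ge0,\;u}e^{-ch}\|\Xi(t+h,t,x,u)\xi\|,$$
where $u$ now ranges over piecewise continuous inputs bounded by $R$. Then $V_1$ is a norm in $\xi$, and $\|\xi\|\le V_1\le V_*$.

Terms with $h>\delta^{-1}\ln k$ do not exceed $\|\xi\|$ and can be omitted. For $(t,x)$ in a compact set, the remaining trajectories lie in a common compact set, by comparison with $v=0$ in (8). There $f$ and $A$ are bounded and Lipschitz in $x$, uniformly in $u$. The functions under the supremum therefore have common local Lipschitz constants in $(t,x,\xi)$. So $V_1$ is locally Lipschitz.

By concatenation, $e^{-ct}V_1$ is nonincreasing along $(\dot x,\dot\xi)=(f,A\xi)$ for constant $u$ with $\|u\|_{\mathcal U}\le R$. Since $V_1$ is $k$-Lipschitz in $\xi$, at each point of differentiability we have
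$$\mathcal L_uV_1\le c_1V_1,\qquad c_1:=b+(2k+1)\delta .$$

*Step 2: Mollification.* Write $p=(t,x)$. Let $\kappa(\omega,E)$ be a smooth, compactly supported probability density on $\mathbb R^{1+n}\times\mathbb R^{n\times n}$. For small $r>0$, define
$$V^r(p,\xi):=\int V_1\big(p+r\omega,(I+rE)\xi\big)\,\kappa(\omega,E)\,d\omega\,dE .$$
This is a norm in $\xi$. To see that it is smooth for $\xi\ne0$, write locally $\xi=S(\xi)e_1$ with $S$ smooth and invertible. The substitutions $p'=p+r\omega$ and $E'=(I+rE)S(\xi)$ move all dependence on $(p,\xi)$ into a smooth kernel.

For $\xi\ne0$, the map $(\omega,E)\mapsto(p',\xi'):=(p+r\omega,(I+rE)\xi)$ is an affine surjection. So $V_1$ is differentiable at $(p',\xi')$ for a.e. $(\omega,E)$, and we may differentiate under the integral. It follows that $\mathcal L_uV^r$ is the average of the derivative of $V_1$ at $(p',\xi')$ in the direction
$$\big(1,\ f(p,u),\ (I+rE)D_xf(p,u)\xi\big).$$
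As $r\to0$, this direction differs from $(1,f(p',u),D_xf(p',u)\xi')$ by $o(1)$. Therefore
$$V^r=V_1+o(1),\qquad \mathcal L_uV^r\le c_1V_1+o(1),$$
uniformly for $p$ in a compact set, $\|\xi\|=1$ and $\|u\|_{\mathcal U}\le R$.

*Step 3: Patching.* Let $\{\chi_i\}_{i\ge1}$ be a smooth, locally finite partition of unity in $p$ with compact supports. Let $C_i$ be the maximum of $|\mathcal L_u\chi_i|$ over $p$ and $\|u\|_{\mathcal U}\le R$. By Step 2 and homogeneity, we can choose $r_i$ so that, on $\operatorname{supp}\chi_i$,
$$|V^{r_i}-V_1|\le\frac{2^{-i}\delta}{1+C_i}\|\xi\|,\qquad \mathcal L_uV^{r_i}\le c_1V_1+\delta\|\xi\| .$$
The function $V_2:=\sum_i\chi_iV^{r_i}$ is a norm in $\xi$, is smooth for $\xi\ne0$, and satisfies $|V_2-V_1|\le\delta\|\xi\|$. Since $\sum_i\mathcal L_u\chi_i=0$,
$$\mathcal L_uV_2=\sum_i\chi_i\mathcal L_uV^{r_i}+\sum_i(\mathcal L_u\chi_i)(V^{r_i}-V_1)\le c_1V_2+(|c_1|+2)\delta\|\xi\| .$$
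Thus $V:=V_2/(1-\delta)$ satisfies
$$\|\xi\|\le V\le\frac{1+\delta}{1-\delta}V_*,\qquad \mathcal L_uV\le\Big(c_1+\frac{(|c_1|+2)\delta}{1-\delta}\Big)V .$$
Because $V_*$ satisfies (5a) and (9b), a sufficiently small $\delta$ gives (10). □

### 5.5 Proof of Proposition 7

**Part (a).** Use Euclidean norms and the systems
$$\dot x=(bI+Q)x+e_iu,\qquad Q=\begin{pmatrix}0&k\\-1/k&0\end{pmatrix},\qquad i=1,2 .$$
The matrices $e^{Qt}=I\cos t+Q\sin t$ preserve $(\xi_1^2+k^2\xi_2^2)^{1/2}$, so $\|e^{Qt}\|\le k$. Variation of constants gives (8) with $\gamma=\sup_{t\ge0}|e^{Qt}e_i|_2$. Short input pulses show that no smaller gain works. This supremum is $1$ for $i=1$ and $k$ for $i=2$.

**Part (b).** Let $f(x)=-xe^{2\sin\ln|x|}$ with $f(0)=0$. Its derivative is bounded on $\mathbb R\setminus\{0\}$, so $f$ is globally Lipschitz. Put
$$\beta(x):=\int_0^xe^{2-2\sin\ln|s|}\,ds,\qquad W(x,y):=|\beta(x)-\beta(y)| .$$
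Then $|x-y|\le W\le e^4|x-y|$. Along solutions, $\frac{d}{dt}\beta(x)=-e^2x$, so $D^+W\le-e^{-2}W$. Thus (8) holds with $b=-e^{-2}$ and $k=e^4$.

Since $f'(e^\pi)=1$, there is $\tau>0$ with $\lambda:=D_x\phi(\tau,0,e^\pi)>1$. The system is invariant under $x\mapsto e^{-2\pi}x$. Hence $D_x\phi(t+\tau,t,x_j)=\lambda$ for all $t$, where $x_j:=e^{\pi-2\pi j}$.

Suppose that $V$ is a continuous certificate of rate $c\le0$. By Lemma 2(b) and continuity, $V$ is nonincreasing along every variational solution with $x>0$. Letting $j\to\infty$ gives $V(t+\tau,0,\lambda\xi)\le V(t,0,\xi)$. Iteration gives $\lambda^i\le K$ for all $i$, which is impossible.

**Part (c).** For $s\ne0$, let $g(s):=\exp\big(\frac12+\frac12\sin\ln|s|\big)$, and set $g(0)=1$. Then
$$1\le g\le e,\qquad \tfrac12g(s)\le(sg(s))'\le\tfrac32g(s)\quad(s\ne0).$$
For $j\ge1$, put $p_j:=e^{-2\pi j-\pi/2}$ and $q_j:=e^{-2\pi j+\pi/2}$. Thus $g(p_j)=1$ and $g(q_j)=e$.

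Choose a smooth nondecreasing $\rho:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and is constant on each $[p_j,q_j]$. A sum of smooth steps located in the gaps $(q_{j+1},p_j)$, with sufficiently rapidly decreasing positive heights, has these properties. The function $\rho$ is flat at zero, and each derivative of $1/g$ grows at most polynomially in $1/|s|$. Hence $\rho/g$ is smooth. Consider
$$\dot x_1=-x_1-\sqrt{1+x_2^2}\;\frac{\rho(x_1)}{g(x_1)},\qquad \dot x_2=-2x_2+u .$$

With $\beta(s):=\int_0^sg$, we have
$$\frac{d}{dt}\beta(x_1)=-x_1g(x_1)-\sqrt{1+x_2^2}\;\rho(x_1). \tag{16}$$
Let $W:=|\beta(x_1)-\beta(y_1)|+|x_2-y_2|$. The function $\rho$ is nondecreasing and bounded by one, and $\sqrt{1+s^2}$ is 1-Lipschitz. So, along two solutions,
$$D^+W\le-\tfrac12|\beta(x_1)-\beta(y_1)|-|x_2-y_2|+|v-u|\le-\tfrac12W+|v-u| .$$
Hence (8) holds in the $\ell_1$ norm with $(b,k,\gamma)=(-\frac12,e,1)$.

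Suppose that $V$ is a continuous certificate of rate $c$. Step 1 of Section 5.3 does not use the norm property. Together with Lemma 2(b) and continuity, it shows that $e^{-ct}V$ is nonincreasing along all unforced variational solutions, for every input.

Start from $(q_j,0)$ at time zero. Choose $\tau_j\in(0,1/j)$ so small that $x_1(\tau_j)>p_j$ when $u=0$. For each $\alpha\ge0$, a continuous input produces $x_2(t)=\alpha\sin(\pi t/\tau_j)$. For large $\alpha$ we have $x_1(\tau_j)<p_j$, because $\rho>0$ on $[p_j,q_j]$. Some $\alpha$ therefore gives $x(\tau_j)=(p_j,0)$.

Along this trajectory $\rho'(x_1)=0$, and a variation $\xi=(\xi_1,0)$ keeps that form. By (16), the derivative of $g(x_1)\xi_1$ is $-(sg(s))'|_{s=x_1}\xi_1$. So $g(x_1)\xi_1$ changes by a factor in $[e^{-3\tau_j/2},1]$, and $\xi_1(\tau_j)/\xi_1(0)\to e$. Continuity of $V$ now gives $V(0,0,e\xi)\le V(0,0,\xi)$ for all $\xi=(\xi_1,0)$. Iteration contradicts the bounds on $V$. □

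### 5.6 Proof of Theorem 8

We need a variant of Newman's theorem on periodic transformations with small orbits [16]. Here the orbits are not assumed to be uniformly bounded. The averaging map in the proof is the classical device for that theorem. The conclusion of Theorem 8 is analogous to results of Conner and Raymond on closed aspherical manifolds [17].

**Lemma 10 (Torus Actions of Bounded Speed).** Let a torus $T$ act continuously on $\mathbb R^n$ by $k$-Lipschitz maps. Suppose that a dense one-parameter subgroup $(\tau_s)$ satisfies $\|\tau_sx-x\|\le C|s|$ for all $s$ and $x$. Then the action is trivial.

*Proof.* Extend the action to the sphere $S=\mathbb R^n\cup\{\infty\}$ by fixing $\infty$. Write $S^H$ for the fixed set of a subgroup $H$, and use rational Čech cohomology. We use three classical theorems on continuous torus actions on spheres [18, 19].

- For each subtorus $H$, the set $S^H$ has the cohomology of a sphere of some dimension $n(H)$. Here $n(H)\ge0$, since $\infty\in S^H$.
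- (Borel's formula) We have $n-n(T)=\sum_H(n(H)-n(T))$, where the sum runs over the subtori of codimension one.
- (Localization) The restriction $H_T^*(S,\infty)\to H_T^*(S^T,\infty)$ in equivariant cohomology becomes an isomorphism after inverting the nonzero elements of $H^*(BT)$.

The target of this restriction is free of rank one over $H^*(BT)$, so the restriction is nonzero in some degree. Approximate $ET$ by a product $E$ of odd-dimensional spheres of sufficiently high dimension, and put $B:=E/T$. Then the restriction
$$H^*(E\times_TS,\ B\times\infty)\longrightarrow H^*(B\times S^T,\ B\times\infty) \tag{17}$$
is nonzero. We show that it vanishes if the action is nontrivial.

*Step 1: A fixed set with uniformly bounded orbits.* If the action is nontrivial, $S^T$ is a proper closed subset of $S$. Alexander duality gives $n(T)<n$. By Borel's formula, some subtorus $H$ of codimension one has $n(H)\ne n(T)$. The inclusion $S^T\to S^H$ is then zero on reduced cohomology.

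Let $Y:=S^H\setminus\{\infty\}$, which is $T$-invariant. The subgroup $(\tau_s)$ covers the circle $T/H$ in finite time. Hence there is $D$ with $\|\tau x-x\|\le D$ for all $x\in Y$ and $\tau\in T$. The Haar average $\bar x:=\int_T\tau x\,d\tau$ is continuous and constant on orbits. It satisfies $\|\bar x-\tau x\|\le D$ for all $x\in Y$ and $\tau\in T$.

*Step 2: A homotopy that collapses these orbits.* Cover $E$ by finitely many invariant open sets $E_1,\dots,E_q$ with continuous equivariant maps $\sigma_i:E_i\to T$. These come from local trivializations of $E\to B$. Choose invariant continuous functions $\lambda_i:E\to[0,1]$, supported in $E_i$, with $\max_i\lambda_i=1$ everywhere.

For $(\theta,e,x)\in[0,1]\times E\times Y$, put $r_0:=x$ and define recursively
$$r_i:=\sigma_i(e)\Big(\big(1-\theta\lambda_i(e)\big)\,\sigma_i(e)^{-1}r_{i-1}+\theta\lambda_i(e)\,\bar x\Big)\qquad(e\in E_i).$$
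For $e\notin E_i$, put $r_i:=r_{i-1}$. Each $r_i$ is continuous. Replacing $(e,x)$ by $(\tau e,\tau x)$ replaces $r_i$ by $\tau r_i$. Moreover,
$$\|r_i-x\|\le k\max\{k\|r_{i-1}-x\|,\,D\}.$$
Thus $r_q$ stays at a bounded distance from $x$, and it extends continuously by $r_q=\infty$ at $x=\infty$.

At $\theta=0$ we have $r_q=x$. At $\theta=1$, any index with $\lambda_i(e)=1$ gives $r_i=\sigma_i(e)\bar x$. So $r_q$ then depends on $x$ only through its orbit. The maps $[e,x]\mapsto[e,r_q]$ therefore form a homotopy, fixing $B\times\infty$, from the inclusion $E\times_TS^H\to E\times_TS$ to a map that factors through $B\times(S^H/T)$.

Consequently, (17) factors through the homomorphism induced by $B\times S^T\to B\times(S^H/T)$. The map $S^T\to S^H/T$ passes through $S^H$, so it is zero on reduced cohomology by Step 1. By the Künneth formula, (17) is zero. This is the required contradiction. □

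We now prove Theorem 8.

*Step 1: The group generated by the inputs.* By (5a) and (5c), $\|G(x)w\|\le\gamma\|w\|_{\mathcal U}$. Hence the fields $Gw$ are complete. Let $\Gamma$ be the group of all compositions $\Theta_{w_q}\circ\dots\circ\Theta_{w_1}$.

Let $u_h$ equal $w_i/h$ on $[(i-1)h,ih)$. After rescaling time by $h$, the drift becomes $hf_0$. So $\phi(qh,0,\cdot,u_h)$ converges pointwise to the above composition as $h\to0^+$. By (8) for piecewise continuous inputs, every element of $\Gamma$ is $k$-Lipschitz.

The distance $d(x,y):=\sup_{\tau\in\Gamma}\|\tau x-\tau y\|$ is $\Gamma$-invariant and lies between $\|x-y\|$ and $k\|x-y\|$. Its closed balls are compact. By the Arzelà–Ascoli theorem, its isometry group is locally compact in the compact-open topology and acts properly. The same holds for the closure $\bar\Gamma$, which is connected.

A locally compact group acting continuously and effectively by Lipschitz homeomorphisms on a connected Riemannian manifold is a Lie group ([20]; see also [21]). Hence $\bar\Gamma$ is a Lie group. Denote its Lie algebra by $\mathfrak g$.

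*Step 2: Generators of bounded speed commute.* The function $\lambda(\tau):=\sup_xd(\tau x,x)\in[0,\infty]$ is subadditive and lower semicontinuous on $\bar\Gamma$. It is invariant under inversion and conjugation. Put
$$|X|:=\sup_{s>0}\frac{\lambda(\exp sX)}{s},\qquad \mathfrak b:=\{X\in\mathfrak g:|X|<\infty\}.$$
The product formula $\exp s(X+X')=\lim_j(\exp(sX/j)\exp(sX'/j))^j$ gives $|X+X'|\le|X|+|X'|$. Thus $\mathfrak b$ is an $\operatorname{Ad}$-invariant subspace, hence an ideal, and $|\cdot|$ is an $\operatorname{Ad}$-invariant norm on it. The closure of a relatively compact one-parameter subgroup is a torus, so Lemma 10 gives
$$X\in\mathfrak b\ \text{ and }\ \exp(\mathbb RX)\text{ relatively compact}\quad\Longrightarrow\quad X=0 . \tag{18}$$

A group of linear maps that preserves a norm also preserves an inner product. Therefore $\mathfrak b$ is the direct sum of its center and the compact semisimple algebra $[\mathfrak b,\mathfrak b]$. By Weyl's theorem, every connected Lie group with Lie algebra $[\mathfrak b,\mathfrak b]$ is compact. Now (18) gives $[\mathfrak b,\mathfrak b]=0$.

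*Step 3: The action is free and proper.* We have $\Theta_{sw}=\exp sX_w$ for some $X_w\in\mathfrak g$, and $|X_w|\le k\gamma\|w\|_{\mathcal U}$. By Step 2, these flows commute. The product formula for flows of bounded, locally Lipschitz fields then gives
$$\Theta_{w+w'}=\lim_{j\to\infty}(\Theta_{w/j}\circ\Theta_{w'/j})^j=\Theta_w\circ\Theta_{w'} .$$

Thus $\bar\Gamma$ is a connected abelian Lie group, say $\mathbb R^p\times\mathbb T^r$. The $\mathbb R^p$-component of $w\mapsto\Theta_w$ is linear with dense image, hence onto. By (18), its kernel is exactly $\mathcal N$. So $\Gamma$ is the graph of a continuous homomorphism $\mathbb R^p\to\mathbb T^r$. This graph is closed and dense, which forces $r=0$ and $\bar\Gamma=\Gamma\cong\mathbb R^m/\mathcal N$.

The action is proper by Step 1. Its stabilizers are compact subgroups of a vector space, so they are trivial. Finally, $G(x)w=0$ implies $\Theta_wx=x$, and hence $w\in\mathcal N$. □

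### 5.7 Proof of Theorem 9

Iterating the one-step inequalities gives (i) ⇒ (iii) and (ii) ⇒ (iv). Differentiating (iv) gives (iii). Integrating (iii) along the segment from $(x_0,u)$ to $(y_0,v)$ gives (iv).

Assume (iii) and (iv). Define $W$ and $V$ by (13) and (15), with integer $h\ge0$ and with $b^{-h}$ in place of $e^{-bh}$. As before, $W$ is a distance satisfying (6a), and $V$ is a lower semicontinuous family of norms satisfying (5a). Write $x^+=f(t,x,u)$. Concatenation of inputs gives
$$V(t+1,x^+,D_xf\,\xi)\le bV(t,x,\xi),\qquad W(t+1,x^+,f(t,y,u))\le bW(t,x,y).$$
Next, apply (iii) and (iv) with zero initial difference at time $t$, an input difference at time $t$ only, and an arbitrary common input afterwards. This gives
$$V(t+1,x^+,D_uf\,w)\le\gamma\|w\|_{\mathcal U},\qquad W(t+1,f(t,y,u),f(t,y,v))\le\gamma\|v-u\|_{\mathcal U}.$$
The triangle inequalities for $V$ and $W$ yield (i) and (ii). □
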